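# THE SHARP WORST-CASE RATE OF VISCOSITY APPROXIMATION IN RESIDUAL AND GAP

Claude

*Autonomous unpublished manuscript*

**Abstract.** In [4], Colao estimated the speed of Moudafi's viscosity iteration under an additional inequality on the range of the mapping. Without such a hypothesis there is no uniform rate in norm, but one can still ask how fast the two conditions defining the limit are met. The first, being a fixed point of a nonexpansive map $T$, is measured by the residual. The second, solving the variational inequality of a $\kappa$-contraction $f$, is measured by a regularized gap. We consider problems with $\|x-f(x)\|\le M$ and $\|Tx\|\le R$ on a domain containing the origin. In every infinite-dimensional Banach space, the best worst-case bound on the two errors after $n$ evaluations of $T$ is shown to be $(1+o(1))M\log n/(2(1-\kappa)n)$. The lower bound covers all adaptive and randomized methods, and the viscosity iteration attains it with parameters depending on $n$. In infinite-dimensional Hilbert spaces we also find the exact asymptotic number of evaluations needed for residual $\varepsilon$ and gap $\delta$, as $\delta\to0$ and $\varepsilon/\delta\to0$, uniformly in $\kappa\in[0,1)$.

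**Key Words and Phrases:** Nonexpansive mapping, viscosity iteration, variational inequality, rate of convergence, oracle complexity, duality map.

**2020 Mathematics Subject Classification:** 47H09, 47J20, 47J26, 65J15, 68Q25.

## 1. Introduction

Let $C$ be a closed convex subset of a Banach space $X$, let $T:C\to C$ be a nonexpansive map with fixed points, and let $f:C\to C$ be a contraction with coefficient $\kappa\in[0,1)$. The purpose of Moudafi's viscosity iteration [13],
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Tx_n, \tag{1.1}$$
is to select a particular fixed point. In a uniformly smooth space, and under the usual conditions on $\{\alpha_n\}$, it converges in norm to the unique $\tilde p\in Fix(T)$ such that
$$\langle \tilde p-f(\tilde p),j(p-\tilde p)\rangle\ge0\qquad\forall p\in Fix(T), \tag{1.2}$$
where $j$ is the duality map [18]. Colao obtained the following estimate of its speed.

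**Theorem 1.1.** [4] *Let $X$ be $q$-uniformly smooth, $1<q\le2$, and let $T$ be quasi-nonexpansive. Assume that some $\tilde p\in Fix(T)$ satisfies*
$$\langle \tilde p-f(\tilde p),j(y-\tilde p)\rangle\ge0\qquad\forall y\in T(C). \tag{1.3}$$
*If $\alpha_n=1/n$, then $\|x_n-\tilde p\|=O(n^{-\min\{1-1/q,\,1-\kappa\}})$, with an extra factor $(\log n)^{1/q}$ when $\kappa=1/q$.*

A uniform rate in norm requires some hypothesis of this kind, or an error bound as in [1]. Indeed, take $C=[0,1]$, $f\equiv1$, $x_0=1$ and $Tx=(1-s)x$ with $s>0$ small. Then $\tilde p=0$, whereas $x_n\ge1-ns$.

Without further hypotheses, one has rates of metastability [11] and rates for the residual $\|x_n-Tx_n\|$. Sabach and Shtern [15] proved that the residual is $O(1/n)$ for suitable parameters, and optimal bounds for Halpern's iteration are given in [12], [14] and [2]. The residual, however, does not tell which fixed point is being approached.

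The selection error has been studied for hierarchical variational inequalities in Euclidean and Hilbert spaces [16], [5], [7]. For a strongly monotone upper level, [16] and [5] bound the dual gaps of both levels by $O(1/n)$, up to logarithms. For convex minimization at both levels, Zhang, Chen, Xu and Zhang [19] explained why the upper-level error has to be one-sided. They also showed that the complexity is then, up to logarithms, the larger of the two single-level complexities. We know of no published result that determines the optimal rate for problem (1.2).

Our aim is to determine this rate, including its leading constant. Put $\sigma=1-\kappa$ and measure a point $x\in C$ by its residual and its regularized gap,
$$r(x)=\|x-Tx\|,\qquad g(x)=\sup_{p\in Fix(T)}\Big\{\langle x-f(x),j(x-p)\rangle-\frac\sigma2\|x-p\|^2\Big\}. \tag{1.4}$$
On bounded domains in uniformly smooth spaces, these two errors characterize norm convergence to $\tilde p$ (Proposition 2.5). In a Hilbert space with $f\equiv u$, the gap is simply $\frac12\big(\|x-u\|^2-\operatorname{dist}(u,Fix(T))^2\big)$.

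Consider all problems with $0\in C$, $\|x-f(x)\|\le M$ and $\|Tx\|\le R$ on $C$. We prove that, in every infinite-dimensional Banach space and for fixed $\kappa$, the best worst-case bound on $\max\{r,g\}$ after $n$ evaluations of $T$ is
$$(1+o(1))\,\frac{M\log n}{2(1-\kappa)\,n}.$$
No adaptive or randomized method does better, and (1.1) attains the bound with parameters depending on $n$ (Theorem 3.2 and Corollary 3.3). In contrast with Theorem 1.1, the geometry of $X$ plays no role. It also follows that a method with worst-case residual $O(1/n)$ has no uniform rate at all for the gap.

In an infinite-dimensional Hilbert space we can let $\kappa$ vary as well. As $\delta\to0$ and $\varepsilon/\delta\to0$, the number of evaluations needed for $r\le\varepsilon$ and $g\le\delta$ is
$$(1+o(1))\,\frac M\varepsilon\cdot\frac{\xi\tanh\xi}{1-\kappa},\qquad\text{where}\quad \sinh^2\xi=\frac{(1-\kappa)R^2}{2\delta},$$
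uniformly in $\kappa\in[0,1)$ (Theorem 3.4). Thus the cost of selection multiplies the cost of finding an approximate fixed point.

The main step is the lower bound, Theorem 3.1. Several of its tools are borrowed. Shift operators are standard hard instances [14], chains with thresholds are used against randomized methods in [3], and Dvoretzky's theorem is used to transfer lower bounds in [9]. We combine a shift with a small translation, on a sublevel set of the potential of $I-f$. Every point that a method can reach then has either a large residual or a large gap. The upper bounds build on [15] and [14].

## 2. Preliminaries

### 2.1. Banach spaces

All spaces are real. The normalized duality map is
$$J(x)=\{j\in X^*:\langle x,j\rangle=\|x\|^2=\|j\|^2\},$$
and it satisfies
$$\|x+y\|^2\ge\|x\|^2+2\langle y,j\rangle\qquad\forall j\in J(x). \tag{2.1}$$
If $X$ is not smooth, the supremum in (1.4) is also taken over $j\in J(x-p)$. If $X$ is uniformly smooth, then $J=\{j\}$ is single-valued and norm-to-norm uniformly continuous on bounded sets.

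If $X$ is $q$-uniformly smooth, $1<q\le2$, then $j_q(x)=\|x\|^{q-2}j(x)$ satisfies
$$\|x+y\|^q\le\|x\|^q+q\langle y,j_q(x)\rangle+K_q\|y\|^q$$
for some constant $K_q$ [17]. Together with the convexity of $\|\cdot\|^q$, this gives $q\langle h,j_q(y)-j_q(x)\rangle\le K_q\|y-x+h\|^q$ for all $h$. Taking $\|h\|=\|y-x\|$, we obtain
$$\|j_q(x)-j_q(y)\|\le c_q\|x-y\|^{q-1}. \tag{2.2}$$

We need two classical theorems.

**Theorem 2.1.** (Dvoretzky [6]) *Let $X$ be infinite-dimensional, let $(E,|\cdot|)$ be a finite-dimensional Euclidean space and let $\gamma>0$. Then $E$ can be identified with a linear subspace of $X$ so that $\|x\|\le|x|\le(1+\gamma)\|x\|$ on $E$.*

**Theorem 2.2.** (Kirszbraun [10]) *An $\ell$-Lipschitz map from a subset of a Euclidean space $E$ into $E$ has an $\ell$-Lipschitz extension to $E$.*

### 2.2. Nonexpansive maps and iterations

The numbers $M,R>0$ are fixed throughout, and $\sigma=1-\kappa$.

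**Definition 2.3.** The class $\mathcal P_\kappa(X)$ consists of the triples $(C,T,f)$ such that

1. $C\subset X$ is closed and convex, and $0\in C$;
2. $T:C\to C$ is nonexpansive, $Fix(T)\ne\emptyset$, and $\|Tx\|\le R$ on $C$;
3. $f:C\to C$ is $\kappa$-Lipschitz, and $\|x-f(x)\|\le M$ on $C$.

A point $x\in C$ is an *$(\varepsilon,\delta)$-solution* if $r(x)\le\varepsilon$ and $g(x)\le\delta$.

After a translation, every viscosity problem on a bounded domain is of this form with $M=R=\operatorname{diam}C$. Conversely, $\sigma\|x-y\|\le\|(I-f)x-(I-f)y\|$ shows that
$$\operatorname{diam}C\le D:=2M/\sigma. \tag{2.3}$$

A *deterministic method with $N$ evaluations* is given $C$ and $f$ in full. It chooses $x^1,\dots,x^{N+1}\in C$ in turn, each as an arbitrary function of the values of $T$ at the preceding points, and returns $x^{N+1}$. A *randomized method* is a random choice of a deterministic one.

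We denote by $N_X(\kappa,\varepsilon,\delta)$ the least $N$ for which some randomized method returns an $(\varepsilon,\delta)$-solution with probability at least $1/2$, for each problem in $\mathcal P_\kappa(X)$. Our upper bounds come from deterministic methods that evaluate $f$ once per evaluation of $T$.

The function $g$ is Fukushima's regularized gap [8], written with the duality map and with the modulus of strong accretivity of $I-f$ as parameter. It may be negative outside $Fix(T)$. To relate it to norm convergence we use the following result.

**Theorem 2.4.** [18] *Let $X$ be uniformly smooth and $(C,T,f)\in\mathcal P_\kappa(X)$. As $t\to0^+$, the solution $z_t$ of $z_t=tf(z_t)+(1-t)Tz_t$ converges in norm to the unique solution $\tilde p\in Fix(T)$ of (1.2).*

**Proposition 2.5.** *In the setting of Theorem 2.4, the following hold.*

(i) *A sequence $\{x_n\}\subset C$ converges in norm to $\tilde p$ if and only if $r(x_n)\to0$ and $\limsup g(x_n)\le0$.*

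(ii) *If $X$ is $q$-uniformly smooth, $1<q\le2$, and (1.3) holds, then for all $x\in C$*
$$\|x-\tilde p\|\le\max\Big\{\big(4\max\{g(x),0\}/\sigma\big)^{1/2},\ \big(4Mc_q/\sigma\big)^{1/q}\,r(x)^{1-1/q}\Big\}.$$

*Proof.* Take $p=\tilde p$ in (1.4). Since $f$ is $\kappa$-Lipschitz,
$$\frac\sigma2\|x-\tilde p\|^2\le g(x)+\langle f(\tilde p)-\tilde p,j(x-\tilde p)\rangle. \tag{2.4}$$

(i) The accretivity of $I-T$ and the identity $(1-t)(z_t-Tz_t)=t(f(z_t)-z_t)$ give
$$\langle f(z_t)-z_t,j(x_n-z_t)\rangle\le D\,r(x_n)/t.$$
Suppose that $r(x_n)\to0$. Letting $n\to\infty$ and then $t\to0$, we get $\limsup\langle f(\tilde p)-\tilde p,j(x_n-\tilde p)\rangle\le0$ from the uniform continuity of $j$. Sufficiency now follows from (2.4). For necessity, note that $\sup_{p\in Fix(T)}\langle x-f(x),j(x-p)\rangle$ is continuous in $x$, majorizes $g$, and vanishes at $\tilde p$.

(ii) By (1.3) with $y=Tx$ and by (2.2), the last term of (2.4) is at most $Mc_q\|x-\tilde p\|^{2-q}r(x)^{q-1}$. One of the two terms on the right of (2.4) is at least half of the left side, which gives the claim. $\square$

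### 2.3. Two lemmas

For $y>0$ define
$$\varphi(y)=\xi\tanh\xi,\qquad\text{where }\xi>0\text{ and }\sinh^2\xi=y.$$
The function $\varphi$ is increasing, and $\varphi(y)/y=2\xi/\sinh2\xi$ is decreasing. Therefore
$$\varphi(\lambda y)\ge\lambda\varphi(y)\quad(0<\lambda\le1). \tag{2.5}$$
Moreover, $\varphi(y)\sim y$ as $y\to0$, and $\varphi(y)=\frac12\log y+O(1)$ for $y\ge1$.

The recursion in the first lemma is the optimal contractive Halpern method of Park and Ryu [14], applied to $e^{-k}V$. The inequality is a form of their Lyapunov estimate, and we include a proof.

**Lemma 2.6.** *Let $k>0$ and $s_i=\sinh(ik)$. Let $V$ be a nonexpansive map from a subset of a Hilbert space into that space. Suppose that the points $x_0=0$ and $x_i=(s_i/s_{i+1})Vx_{i-1}$, $i\ge1$, lie in its domain. Then, for all $i\ge0$,*
$$U_i:=s_i\|Vx_i\|^2-2s_{i+1}\langle Vx_i,x_i\rangle+s_{i+2}\|x_i\|^2\le0.$$

*Proof.* Clearly $U_0=0$. Let $i\ge1$. Using $Vx_{i-1}=(s_{i+1}/s_i)x_i$ and the identity $s_l^2-s_{l-1}s_{l+1}=s_1^2$, we find
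$$\frac{U_{i-1}}{s_{i+1}}=\|x_i-x_{i-1}\|^2-\frac{s_1^2}{s_i^2}\|x_i\|^2,\qquad
\frac{U_i}{s_i}=\|Vx_i-Vx_{i-1}\|^2-\frac{s_1^2}{s_i^2}\|x_i\|^2 .$$
Hence $U_i/s_i\le U_{i-1}/s_{i+1}$, and induction applies. $\square$

The second lemma provides the fixed point of our hard instances.

**Lemma 2.7.** *Let $\mu,\xi,R_0>0$, and let $N\ge0$ be an integer with $N+1\le\xi\tanh\xi/\mu$. Then there is $w\in\mathbb R^{N+1}$ of Euclidean norm $R_0$ such that*
$$w_1^2-\frac1\mu\sum_{i=1}^N(w_i-w_{i+1})^2\ge\frac{\mu R_0^2\coth^2\xi}{1+\mu\coth\xi}.$$

*Proof.* Define $k$ by $e^k=1+\mu\coth\xi$. Then $k\le\mu\coth\xi$, so $k(N+1)\le\xi$. For $0\le i\le N+2$ let
$$w_i=c\cosh\big(k(N+\tfrac32-i)\big),$$
with $c>0$ chosen so that $\sum_{i=1}^{N+1}w_i^2=R_0^2$. We have $w_{N+2}=w_{N+1}$ and $w_{i-1}-2w_i+w_{i+1}=\nu w_i$, where
$$\nu=e^{-k}(e^k-1)^2=\frac{\mu^2\coth^2\xi}{1+\mu\coth\xi}.$$
Summation by parts gives
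$$\nu R_0^2=w_1(w_0-w_1)-\sum_{i=1}^N(w_i-w_{i+1})^2 .$$
Finally,
$$\frac{w_0-w_1}{w_1}=\frac{2\sinh(k/2)\sinh(k(N+1))}{\cosh(k(N+\frac12))}\le(e^k-1)\tanh(k(N+1))\le\mu .$$
Inserting this in the previous identity and dividing by $\mu$ proves the lemma. $\square$

## 3. Main results

**Theorem 3.1.** *Let $X$ be an infinite-dimensional Banach space, let $\kappa\in[0,1)$ and let $\varepsilon,\delta,M_0,R_0>0$. Put*
$$b=\varepsilon+\frac{2\delta+\sigma R_0^2}{2M_0}$$
*and suppose that*
$$2b<R_0,\qquad R_0+b<R,\qquad M_0+\sigma(R_0+b)<M. \tag{3.1}$$
*Then*
$$N_X(\kappa,\varepsilon,\delta)\ \ge\ \frac{M_0}{\sigma\varepsilon}\,\varphi\Big(\frac{\sigma R_0^2}{2(\delta+M_0\varepsilon)}\Big)-1. \tag{3.2}$$

*Proof.* Let $N\ge0$ be an integer strictly smaller than the right side of (3.2). This inequality and (3.1) persist when $\varepsilon$ and $\delta$ are slightly increased. It therefore suffices to prove the following claim.

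*For any $\varepsilon'\in(0,\varepsilon)$, $\delta'\in(0,\delta)$ and $\beta>0$, there is a finite family of problems $(C,T_\omega,f)\in\mathcal P_\kappa(X)$ such that each deterministic method with $N$ evaluations returns an $(\varepsilon',\delta')$-solution for at most a fraction $\beta$ of them.*

Indeed, by averaging, each randomized method then succeeds with probability at most $\beta$ on some member of the family.

*Step 1: the domain and the contraction.* Let $E=\mathbb R\times\mathbb R^d$, with Euclidean norm $|\cdot|$ and inner product $x\cdot y$. The dimension $d>N$ is chosen in Step 3. We write points as $x=(t,z)$ and denote the standard basis of $\mathbb R^d$ by $e_1,\dots,e_d$. Put
$$u=(-M_0/\sigma,0),\qquad C=\{x:|x-u|\le M/\sigma\},\qquad f(x)=u+\kappa(x-u).$$
Then $0\in C$, $f(C)\subset C$, and $|x-f(x)|\le M$ on $C$. The function $\Phi(x)=M_0t+\frac\sigma2|x|^2$ satisfies
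$$(x-f(x))\cdot(x-p)-\frac\sigma2|x-p|^2=\Phi(x)-\Phi(p). \tag{3.3}$$
Define
$$K=\Big\{x\in E:\Phi(x)\le\frac\sigma2R_0^2+\delta\Big\},\qquad Z=[-b,b]\times\{z:|z|\le R_0\},$$
and let $P_K$ and $P_Z$ be the Euclidean projections. By (3.1), $Z\subset C$ and $|x|<R$ on $Z$.

The set $K$ is a ball centered at $u$, whose radius does not depend on $d$. In particular, $P_K$ multiplies the component $z$ by a factor in $(0,1]$. Moreover,
$$t\le b-\varepsilon-\frac{\sigma}{2M_0}|z|^2\qquad\forall (t,z)\in K. \tag{3.4}$$

*Step 2: the maps.* Define $\mu$ and $\xi>0$ by
$$\mu=\frac{\sigma\varepsilon}{M_0},\qquad\sinh^2\xi=\frac{\sigma R_0^2}{2(\delta+M_0\varepsilon)}.$$
Then $N+1<\xi\tanh\xi/\mu$ and $\mu R_0^2\coth^2\xi=2\varepsilon b$. Since $\mu\le2\varepsilon b/R_0^2$, the last identity gives $\mu\coth\xi\le2\varepsilon b/R_0^2$. Hence $2b\mu\coth\xi<\varepsilon$ by (3.1). Using $1/(1+a)\ge1-a$, we see that the vector $w$ of Lemma 2.7 satisfies
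$$\zeta_0:=w_1^2-\frac1\mu\sum_{i=1}^N(w_i-w_{i+1})^2-2\varepsilon b+\varepsilon^2\ \ge\ \varepsilon^2-2\varepsilon b\mu\coth\xi>0.$$

Put $\zeta=\zeta_0/(8\operatorname{diam}K)$, and choose $\tau>0$ with $4\tau R_0\le\zeta_0$ and $\tau\sqrt N\le\zeta$. Choose $\ell\in(0,1)$ with
$$(1-\ell)R_0\le\ell\zeta,\qquad \ell\varepsilon-(1-\ell)b>\varepsilon'. \tag{3.5}$$
None of these numbers depends on $d$. Let $\psi(a)=\operatorname{sgn}(a)\max\{|a|-\tau,0\}$.

For each tuple $\omega=(\omega_1,\dots,\omega_{N+1})$ of distinct indices in $\{1,\dots,d\}$, define
$$p_\omega=\Big(0,\sum_{i=1}^{N+1}w_ie_{\omega_i}\Big),\qquad F_\omega=\{(t,z):|z_{\omega_{N+1}}|\le\tau\},$$
$$S_\omega(t,z)=\Big(t+\varepsilon,\ w_1e_{\omega_1}+\sum_{i=1}^N\psi(z_{\omega_i})e_{\omega_{i+1}}\Big). \tag{3.6}$$
The map $S_\omega$ is nonexpansive, and $p_\omega\in K\cap Z$. We claim that
$$|S_\omega x-p_\omega|\le|x-p_\omega|-\zeta\qquad\forall x\in K\cap F_\omega. \tag{3.7}$$

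Let $S^0_\omega$ be the map (3.6) with $\psi$ replaced by the identity. For $x=(t,z)\in K\cap F_\omega$ we have
$$|S^0_\omega x-p_\omega|^2=(t+\varepsilon)^2+\sum_{i=1}^N(z_{\omega_i}-w_{i+1})^2,$$
$$|x-p_\omega|^2\ge t^2+\sum_{i=1}^N(z_{\omega_i}-w_i)^2+w_{N+1}^2-2\tau R_0 .$$
Subtracting and using (3.4), we obtain
$$\begin{aligned}
|S^0_\omega x-p_\omega|^2-|x-p_\omega|^2
&\le2\varepsilon t+\varepsilon^2+2\sum_{i=1}^Nz_{\omega_i}(w_i-w_{i+1})-w_1^2+2\tau R_0\\
&\le2\varepsilon b-\varepsilon^2+\sum_{i=1}^N\big(2z_{\omega_i}(w_i-w_{i+1})-\mu z_{\omega_i}^2\big)-w_1^2+2\tau R_0\\
&\le-\zeta_0+2\tau R_0\le-\zeta_0/2 .
\end{aligned}$$
Since $|x-p_\omega|\le\operatorname{diam}K$, it follows that $|S^0_\omega x-p_\omega|\le|x-p_\omega|-2\zeta$. Also $|S_\omega x-S^0_\omega x|\le\tau\sqrt N\le\zeta$. This proves (3.7), which in particular shows that $p_\omega\notin F_\omega$.

If $x\in F_\omega$, then $P_Kx\in K\cap F_\omega$. By (3.7) and (3.5),
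$$|\ell S_\omega P_Kx-p_\omega|\le\ell|S_\omega P_Kx-p_\omega|+(1-\ell)R_0\le\ell|P_Kx-p_\omega|\le\ell|x-p_\omega| .$$
Thus the map that equals $\ell S_\omega P_K$ on $F_\omega$ and fixes $p_\omega$ is $\ell$-Lipschitz on $F_\omega\cup\{p_\omega\}$. Extend it to $E$ by Theorem 2.2, compose it with $P_Z$, and restrict it to $C$. We obtain an $\ell$-Lipschitz map $T_\omega:C\to Z\subset C$ with
$$Fix(T_\omega)=\{p_\omega\},\qquad T_\omega=P_Z\circ(\ell S_\omega)\circ P_K\ \text{ on }C\cap F_\omega .$$

Now let $x=(t,z)\in C\cap F_\omega$. If $x\in K$, then $\ell(t+\varepsilon)\le b$ by (3.4), so the first coordinate of $T_\omega x$ is at least $\ell(t+\varepsilon)$. If $x\notin K$, then $\Phi(x)>\Phi(p_\omega)+\delta$. Hence each $x\in C\cap F_\omega$ satisfies
$$|x-T_\omega x|\ge\ell\varepsilon-(1-\ell)b\qquad\text{or}\qquad\Phi(x)-\Phi(p_\omega)>\delta. \tag{3.8}$$

*Step 3: the output lies in $F_\omega$ for most $\omega$.* Fix a deterministic method, and let $\omega$ be uniformly distributed. For $1\le l\le N$, let $S^l_\omega$ be the map (3.6) with the sum restricted to $i<l$. It depends only on $\omega_1,\dots,\omega_l$.

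Consider the auxiliary run in which the $l$-th query is answered by $P_Z\circ(\ell S^l_\omega)\circ P_K$. Denote its points by $\hat x^l=(\hat t^l,\hat z^l)$, $1\le l\le N+1$. Then $\hat x^l$ depends only on $\omega_1,\dots,\omega_{l-1}$.

Since $|\hat z^l|\le M/\sigma$, at most $M^2/(\sigma\tau)^2$ coordinates of $\hat z^l$ exceed $\tau$ in absolute value. Given $\omega_1,\dots,\omega_{l-1}$, each $\omega_i$ with $i\ge l$ is uniform on at least $d-N$ indices. Therefore the event
$$|\hat z^l_{\omega_i}|\le\tau\qquad\text{for all }1\le l\le i\le N+1 \tag{3.9}$$
fails with probability at most
$$\frac{(N+1)^2M^2}{\sigma^2\tau^2(d-N)}.$$
Choose $d$, independently of the method, so that this is at most $\beta$.

On the event (3.9), every $\hat x^l$ belongs to $F_\omega$, and $S_\omega P_K\hat x^l=S_\omega^lP_K\hat x^l$ for $l\le N$. So the auxiliary answers are the true values of $T_\omega$. By induction the auxiliary run is the true run, and its output lies in $F_\omega$.

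*Step 4: passage to $X$.* Embed $E$ in $X$ by Theorem 2.1, with $\gamma$ so small that
$$(1+\gamma)\ell<1,\qquad\frac{\ell\varepsilon-(1-\ell)b}{1+\gamma}>\varepsilon',\qquad\frac{5\sqrt\gamma\,M^2}{\sigma}<\delta-\delta'.$$
Each $T_\omega$ is then nonexpansive for $\|\cdot\|$. The homothety $f$ is $\kappa$-Lipschitz for every norm. Thus $(C,T_\omega,f)\in\mathcal P_\kappa(X)$. The first alternative in (3.8) gives $r(x)>\varepsilon'$.

To treat the second alternative, put $h=x-p_\omega$, $y=x-u$ and $s=\sqrt\gamma$, and let $j\in J(h)$. By (2.1),
$$2s\langle y,j\rangle\ge\|h\|^2-\|h-sy\|^2\ge(1-2\gamma)|h|^2-|h-sy|^2=2s\,y\cdot h-\gamma|y|^2-2\gamma|h|^2 .$$
As $|y|\le M/\sigma$ and $|h|\le2M/\sigma$, we get $\langle y,j\rangle\ge y\cdot h-5\sqrt\gamma M^2/\sigma^2$. Since $x-f(x)=\sigma y$ and $\|h\|\le|h|$, identity (3.3) yields
$$g(x)\ge\Phi(x)-\Phi(p_\omega)-\frac{5\sqrt\gamma\,M^2}{\sigma}>\delta'.$$
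So no point of $C\cap F_\omega$ is an $(\varepsilon',\delta')$-solution, and the claim follows from Step 3. $\square$

We next show that the viscosity iteration matches this bound. Its parameters decrease as in [15] and are then kept constant. A constant regularization parameter is also used, for the extragradient method, in [16].

**Theorem 3.2.** *Let $\kappa\in[0,1)$. There are $c,\delta_0>0$, depending only on $\kappa$, $M$ and $R$, such that for every infinite-dimensional Banach space $X$ and all $0<\varepsilon\le\delta\le\delta_0$,*
$$\frac{M}{2\sigma\varepsilon}\Big(\log\frac1\delta-2\log\log\frac1\delta-c\Big)\le N_X(\kappa,\varepsilon,\delta)\le\frac{M}{2\sigma\varepsilon}\Big(\log\frac1\delta+c\Big). \tag{3.10}$$
*The upper bound is achieved, in any Banach space, by the viscosity iteration (1.1) with $x_0=0$ and*
$$\alpha_i=\frac{2}{2+\sigma\min\{i,m\}} \tag{3.11}$$
*for a suitable integer $m\ge1$.*

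*Proof.* Let $L=\log(1/\delta)$. Apply Theorem 3.1 with $R_0=1/L$ and $M_0=M-2/L$. Then $b=O(L^{-2})$, so (3.1) holds for small $\delta$. Since $\delta\le\delta+M_0\varepsilon\le(1+M)\delta$, the value of $\varphi$ in (3.2) is $\frac12L-\log L+O(1)$. This proves the lower bound.

For the upper bound, put $a_i=\|x_{i+1}-x_i\|$ and $\eta=\alpha_m$. Subtracting two consecutive instances of (1.1) and using (2.3), we get
$$a_i\le(1-\sigma\alpha_i)a_{i-1}+D(\alpha_{i-1}-\alpha_i),\qquad a_0\le D=D\alpha_0 .$$
For $1\le i\le m$ we have $\alpha_{i-1}-\alpha_i=\frac\sigma2\alpha_i\alpha_{i-1}$. Hence $a_i\le D\alpha_i$ for these $i$, by induction. Since $\sigma\eta m\le2$, it follows that for $n\ge m$
$$a_n\le D\eta(1-\sigma\eta)^{n-m}\le\eta\theta,\qquad\text{where }\theta=De^{2-\sigma\eta n}.$$
Moreover,
$$x_n-x_{n+1}=\eta(x_n-f(x_n))+(1-\eta)(x_n-Tx_n).$$
Let $p\in Fix(T)$ and $j\in J(x_n-p)$. Then $\langle x_n-Tx_n,j\rangle\ge0$, so
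$$\langle x_n-f(x_n),j\rangle\le\theta\|x_n-p\|. \tag{3.12}$$
Consequently,
$$g(x_n)\le\frac{\theta^2}{2\sigma},\qquad r(x_n)\le\frac{\eta}{1-\eta}(M+\theta). \tag{3.13}$$

Put $\theta_0=\sqrt{2\sigma\delta}$, and let $m$ be the least integer with $2/(2+\sigma m)\le\varepsilon/(M+\theta_0+\varepsilon)$. Then $1/\eta\le(M+O(\sqrt\delta))/\varepsilon$. Take
$$n=\Big\lceil\frac{2+\log(D/\theta_0)}{\sigma\eta}\Big\rceil .$$
For small $\delta$ we have $n\ge m$ and $\theta\le\theta_0$. By (3.13), $x_n$ is an $(\varepsilon,\delta)$-solution, and $n\le\frac{M}{2\sigma\varepsilon}(L+O(1))$. $\square$

**Corollary 3.3.** *Let $X$ be an infinite-dimensional Banach space and let $\kappa\in[0,1)$ be fixed.*

(i) *As $n\to\infty$,*
$$\inf\{\varepsilon>0:N_X(\kappa,\varepsilon,\varepsilon)\le n\}=(1+o(1))\frac{M\log n}{2(1-\kappa)n}.$$
*The iteration (1.1), (3.11) with $x_0=0$ and $m=\lceil4n/\log n\rceil$ satisfies, uniformly on $\mathcal P_\kappa(X)$,*
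$$r(x_n)\le(1+o(1))\frac{M\log n}{2(1-\kappa)n},\qquad g(x_n)=O(1/n).$$

(ii) *For each $a>0$ there is $\delta>0$ such that $N_X(\kappa,a/n,\delta)>n$ for all large $n$.*

*Proof.* With this $m$, we have $\eta\le\log n/(2\sigma n)$ and $\sigma\eta n=\frac12\log n+o(1)$. Thus $\theta=O(n^{-1/2})$, and (3.13) gives the estimates for $x_n$. If $0<\lambda<1$ and $\varepsilon=\lambda M\log n/(2\sigma n)$, then (3.10) gives $N_X(\kappa,\varepsilon,\varepsilon)\ge(1+o(1))n/\lambda$. This exceeds $n$ for large $n$, which proves (i).

For (ii), fix $\delta\le\delta_0$ so small that $\log\frac1\delta-2\log\log\frac1\delta-c>2\sigma a/M$, and apply (3.10) with $\varepsilon=a/n$. $\square$

Part (ii) applies in particular to the parameters of [15]. Their residual is $O(1/n)$, so their worst-case gap cannot tend to zero.

In Hilbert spaces, Theorem 3.1 remains asymptotically exact when $\kappa$ approaches $1$ at an arbitrary speed. The matching method is a viscosity iteration with an additional anchor at the origin.

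**Theorem 3.4.** *Let $H$ be an infinite-dimensional Hilbert space, and put*
$$\Lambda=\frac{\xi\tanh\xi}{\sigma},\qquad\text{where }\xi>0\text{ and }\sinh^2\xi=\frac{\sigma R^2}{2\delta}.$$
*As $\delta\to0$ and $\varepsilon/\delta\to0$, uniformly in $\kappa\in[0,1)$,*
$$N_H(\kappa,\varepsilon,\delta)=(1+o(1))\frac{M\Lambda}{\varepsilon}. \tag{3.14}$$
*The upper bound is achieved as follows, in any Hilbert space. Given $\delta>0$ and an integer $n\ge2\Lambda+2$, set*
$$k=\frac\xi n,\qquad s_i=\sinh(ik),\qquad\rho=\frac{\cosh(k(n+\frac12))}{\cosh(k(n+\frac32))},\qquad\eta=\frac{1-\rho}{\sigma},$$
*and define*
$$x_0=0,\qquad x_i=\frac{s_i}{\rho s_{i+1}}\big(\eta f(x_{i-1})+(1-\eta)Tx_{i-1}\big). \tag{3.15}$$
*Then, for every problem in $\mathcal P_\kappa(H)$, the iterates belong to $C$ and*
$$g(x_n)\le\delta,\qquad r(x_n)\le\frac{M\Lambda+2(M+R)}{n-\Lambda-3/2}. \tag{3.16}$$

*Proof.* We first prove (3.16). By the concavity of $\tanh$,
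$$1-\rho\le-\log\rho\le k\tanh\big(k(n+\tfrac32)\big)\le k\Big(1+\frac3{2n}\Big)\tanh\xi .$$
Hence
$$0<\eta\le\frac{\Lambda}{n-3/2}\le\frac12. \tag{3.17}$$
The map $W=\eta f+(1-\eta)T$ sends $C$ into $C$ and is $\rho$-Lipschitz. Since $s_i/s_{i+1}\le e^{-k}\le\rho$ and $0\in C$, all iterates lie in $C$. Also
$$\|x_i\|\le\eta(\|x_{i-1}\|+M)+(1-\eta)R,$$
so $\|x_i\|\le M+R$ by induction.

Lemma 2.6 applies to $V=W/\rho$. Write $x=x_n$ and $v=x-Vx$. The inequality $U_n\le0$ reads
$$s_n\|v\|^2+2(s_{n+1}-s_n)\langle v,x\rangle+(s_{n+2}-2s_{n+1}+s_n)\|x\|^2\le0 .$$
Our choice of $\rho$ means that $\rho=(s_{n+1}-s_n)/(s_{n+2}-s_{n+1})$. Dividing by $2(s_{n+2}-s_{n+1})$, we obtain
$$\rho\langle v,x\rangle+\frac{1-\rho}2\|x\|^2\le-\frac{\rho s_n}{2(s_{n+1}-s_n)}\|v\|^2. \tag{3.18}$$

Note that
$$\eta(x-f(x))+(1-\eta)(x-Tx)=x-Wx=\rho v+(1-\rho)x. \tag{3.19}$$
Let $p\in Fix(T)$, so that $\|p\|\le R$ and $\langle x-Tx,x-p\rangle\ge0$. By (3.19) and (3.18),
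$$\begin{aligned}
\eta\Big(\langle x-f(x),x-p\rangle-\frac\sigma2\|x-p\|^2\Big)
&\le\rho\langle v,x-p\rangle+\frac{1-\rho}2\big(\|x\|^2-\|p\|^2\big)\\
&\le\rho\|v\|\|p\|-\frac{\rho s_n}{2(s_{n+1}-s_n)}\|v\|^2-\frac{1-\rho}2\|p\|^2\\
&\le\frac\chi2\|p\|^2,
\end{aligned}$$
where
$$\chi=\frac{\rho s_{n+1}}{s_n}-1=\frac{s_1^2}{s_n(s_{n+2}-s_{n+1})}.$$
Now $1-\rho=4\sinh^2(k/2)\,s_{n+1}/(s_{n+2}-s_{n+1})$, and $s_{n+1}\ge s_n\cosh k\ge s_n\cosh^2(k/2)$. Therefore
$$\frac{\chi}{1-\rho}=\frac{\cosh^2(k/2)}{s_ns_{n+1}}\le\frac1{\sinh^2\xi},$$
and $g(x)\le\sigma R^2/(2\sinh^2\xi)=\delta$.

For the residual, observe that
$$\|s_nVx-s_{n+1}x\|^2-s_1^2\|x\|^2=s_nU_n\le0 .$$
The convexity of $\sinh$ on $[0,\infty)$ gives $0\le\chi\le s_1/s_n\le1/n$. Hence
$$\|Wx-x\|\le\rho\Big\|Vx-\frac{s_{n+1}}{s_n}x\Big\|+\chi\|x\|\le\frac{2(M+R)}n .$$
By (3.19), $(1-\eta)r(x)\le\eta M+2(M+R)/n$. Together with (3.17), this proves (3.16).

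It follows that
$$N_H(\kappa,\varepsilon,\delta)\le\frac{M\Lambda+2(M+R)}{\varepsilon}+2\Lambda+3 .$$
By (2.5), $\Lambda\ge\varphi(R^2/(2\delta))$, which tends to infinity independently of $\kappa$. This gives the upper bound in (3.14).

For the lower bound, fix $\lambda\in(0,1/2)$ and apply Theorem 3.1 with
$$M_0=(1-\lambda)M,\qquad R_0=\min\Big\{(1-\lambda)R,\ \frac{\lambda M}{4\sigma}\Big\}.$$
The number $R_0$ is bounded away from zero, and $b\le\lambda R_0/4+o(1)$, both uniformly in $\kappa$. So eventually $b<\lambda R_0$, and (3.1) holds. Let
$$\Lambda_0=\frac1\sigma\,\varphi\Big(\frac{\sigma R_0^2}{2(\delta+M_0\varepsilon)}\Big).$$

If $R_0=(1-\lambda)R$, then (2.5) gives $\Lambda_0\ge(1-\lambda)^2(1+M\varepsilon/\delta)^{-1}\Lambda$. Otherwise $\sigma\ge\lambda M/(4R)$. In that case both $\sigma\Lambda_0$ and $\sigma\Lambda$ equal $\frac12\log(1/\delta)+O(1)$, with constants depending only on $\lambda$, $M$ and $R$.

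In either case, (3.2) yields
$$N_H(\kappa,\varepsilon,\delta)\ge\big((1-\lambda)^3-o(1)\big)\frac{M\Lambda}{\varepsilon}$$
uniformly in $\kappa$. Letting $\lambda\to0$ completes the proof. $\square$

**Remark 3.5.** Formula (3.14) exhibits a transition when $1-\kappa$ is of order $\delta$. Under its assumptions,
$$N_H\sim\frac{M}{2(1-\kappa)\varepsilon}\log\frac{1-\kappa}{\delta}\quad\text{if }\frac{1-\kappa}\delta\to\infty,\qquad N_H\sim\frac{MR^2}{2\varepsilon\delta}\quad\text{if }\frac{1-\kappa}\delta\to0 .$$

**Remark 3.6.** The results carry over to several other measures of the selection error.

- If the coefficient $\sigma/2$ in (1.4) is replaced by a fixed number in $(0,\sigma/2]$, the gap can only increase. By (3.12), Theorem 3.2 remains true with other constants $c,\delta_0$.
- For the classical gap, whose coefficient is $0$, the lower bound in (3.10) holds. By (3.12) and (2.3), so does twice the upper bound, with another $c$.
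- If $I-f=\nabla\Phi$ in a Hilbert space, then $\Phi(x)-\min_{Fix(T)}\Phi\le g(x)$, with equality in our hard instances by (3.3). Hence (3.10) and (3.14) also hold for minimization over $Fix(T)$, with the excess of the objective as error.

Our upper bounds apply as well to the smaller dual gap $\sup_{p\in Fix(T)}\langle p-f(p),j(x-p)\rangle$. We do not claim the lower bounds for it.

**Remark 3.7.** Let $X$ be $q$-uniformly smooth, $1<q\le2$, and suppose that a problem in $\mathcal P_\kappa(X)$ satisfies (1.3). By Proposition 2.5(ii), the points $x_n$ of Corollary 3.3(i) satisfy
$$\|x_n-\tilde p\|=O\big((\log n/n)^{1-1/q}\big)$$
for every $\kappa<1$. For nonexpansive maps, this recovers the best exponent of Theorem 1.1 up to a logarithm. The smoothness of $X$ enters only in converting residual and gap into a distance.
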